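\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm,braket}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\cD}{\mathcal{D}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cG}{\mathcal{G}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cO}{\mathcal{O}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\cT}{\mathcal{T}}
\newcommand*{\eye}{{\mathbbm{1}}}
\newcommand*{\bbE}{\mathbb{E}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\enq}{\end{equation}}

\begin{document}

\title{A strong converse for state conversion and entanglement distillation
by separable operations}
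\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong converses in entanglement theory are usually proved one protocol at a
time, starting from a formula for the optimal rate. We prove one that needs no
formula. Let any number of parties convert copies of a finite-dimensional mixed
state into copies of another by separable operations, possibly in the presence
of a reference system on which they cannot act. We show that either an
arbitrarily small rate of auxiliary entanglement makes the error exponentially
small, or the fidelity of every protocol is exponentially small. Hence the
optimal conversion rate with sublinear auxiliary entanglement always obeys an
exponential strong converse. The auxiliary entanglement is unnecessary when
maximally entangled states of all the parties can be distilled from the source.
We deduce the exponential strong converse, with no assistance, for the
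distillable entanglement of every bipartite state under separable operations,
and for the entanglement cost under such operations of every two-party
conversion, including mixed-state merging and state exchange. All results also
hold for PPT operations. For LOCC they give exponential decay beyond the
separable rate, but not necessarily beyond the LOCC rate.
\end{abstract}

\section{Introduction}

The optimal rate of an information-theoretic task is defined by asking for an
error that vanishes with the number of copies. This definition leaves open what
happens on the other side of the optimum, where one might hope to buy a better
rate with a moderate error. A strong converse rules this out. In its exponential
form, it says that the fidelity of any protocol beyond the optimum decays
exponentially.

Results of this kind go back to Wolfowitz and Arimoto \cite{wolfowitz,arimoto},
and in quantum theory to Winter and to Ogawa and Nagaoka \cite{winter,ogawa}.
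Polyanskiy and Verd\'u \cite{pv} traced Arimoto's bound to the monotonicity of a
divergence. Sharma \cite{sharma} asked whether protocols based on local
operations and classical communication (LOCC) could be treated in a similarly
general way. Using a R\'enyi relative entropy of entanglement, he obtained
exponential strong converses for state merging \cite{how} and for entanglement
concentration. His method was extended to state redistribution and related tasks
in Ref.~\cite{lwd}, and the exact exponent for one-way merging is now
known \cite{bcrt}.

Such a proof needs a R\'enyi quantity whose limit is the optimal rate, and for
most conversions of entangled states we know neither the rate nor a candidate
quantity. Recent progress has also concerned tasks with a known, regularized,
entropic formula. Exponential strong converses were proved in 2026 for the
classical and quantum capacities of a channel \cite{ct,bt} and for entanglement
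dilution \cite{cost1,cost2,cost3}. Under the much larger class of asymptotically
non-entangling maps, conversion rates are determined by the generalized quantum
Stein's lemma \cite{bp,hy,lami}. For entanglement distillation by LOCC or by
separable operations, the relative entropy of entanglement and the Rains bound
\cite{rains2} give rates beyond which the fidelity decays. They do not show that
the decay begins at the optimal rate.

The monotone used in Ref.~\cite{sharma} does not distinguish LOCC from separable
operations, that is, from operations with product Kraus operators. We show that
for this class the strong converse is a general phenomenon. It holds for every
finite-dimensional source and target, pure or mixed, for any number of parties,
and with or without a reference, provided that a vanishing rate of auxiliary
entanglement is allowed (Theorem~\ref{thm:main}). Such an allowance is customary
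in multipartite entanglement theory \cite{bprst}, and we remove it for
distillable sources (Theorem~\ref{thm:rate}), for bipartite distillation from
any state (Theorem~\ref{thm:distill}), and for two-party entanglement costs
(Theorem~\ref{thm:cost}). The closest earlier results we know of are those on
dilution \cite{cost1,cost2,cost3}, which is the case of two parties, a maximally
entangled source and no reference.

All Hilbert spaces are finite-dimensional. For positive operators,
$F(\rho,\sigma) = \|\sqrt{\rho}\sqrt{\sigma}\|_1$. We use freely that $F$ is
concave and increasing in each argument, multiplicative on tensor products,
additive on direct sums, and does not decrease under channels. The operator norm
is $\|\cdot\|$.

There are $k \geq 2$ parties, and a system $A = A_1 \cdots A_k$ has one share for
each. They may hold the maximally entangled (GHZ) state $\Phi_L$, where
\beq
\ket{\Phi_L} = \frac{1}{\sqrt{L}} \sum_{j=1}^{L} \ket{j}^{\otimes k}.
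\enq
A completely positive (cp) map is \emph{separable} if it has Kraus operators that
are tensor products over the parties. A class $\cO$ of cp maps is
\emph{admissible} if it contains all separable maps and is closed under sums,
compositions and tensor products. Its trace preserving members are the
\emph{$\cO$-operations}. The separable maps form an admissible class. So do the
PPT maps \cite{rains1}, which remain cp when conjugated by the transposition of
any set of parties. LOCC is contained in every admissible class but is not itself
admissible. An admissible class $\cO$ is fixed throughout.

An operator on $m$ copies of a system is \emph{symmetric} if it commutes with
all permutations of the copies. It has \emph{degree} at most $\ell$ if it is a
sum of operators that each act on at most $\ell$ copies. The symbols $C$ and
$\poly(m)$ stand for a constant and a polynomial that depend only on $k$ and on
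the single-copy systems and states involved. They may change from line to line.

\section{Nature of the bounds obtained}

Our bounds take the form of a dichotomy, which we state first for one target
copy per source copy. Other rates will be handled by grouping copies.

\begin{definition}[State conversion]
\label{def:conv}
Let $\rho^{AR}$ and $\sigma^{A'R}$ be states, where $A$ and $A'$ are shared
among the $k$ parties and $R$ is a reference, possibly trivial. A
{\bf conversion protocol} for $n$ copies is an $\cO$-operation $\cM$ that acts
on $A^n$ and on an auxiliary state $\Phi_L$, with output $A'^n$. Its fidelity is
\beq
F\left[ (\cM \otimes \id^{R^n}) (\rho^{\otimes n} \otimes \Phi_L),
\sigma^{\otimes n} \right].
\enq
We write $F_n(s)$ for the supremum of the fidelity over all protocols with
$L \leq e^{sn}$.
\end{definition}

\begin{theorem}[Strong converse for state conversion]
\label{thm:main}
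For every admissible class and all states $\rho^{AR}$ and $\sigma^{A'R}$, exactly
one of the following holds.
\begin{enumerate}
\item[(I)] For every $s > 0$ there is $c > 0$ such that
$F_n(s) \geq 1 - e^{-cn}$ for all large $n$.
\item[(II)] There are $s, c > 0$ such that $F_n(s) \leq e^{-cn}$ for all $n$.
\end{enumerate}
\end{theorem}

The proof takes protocols with fidelity $e^{-o(n)}$ and repairs them. First we
change a small fraction of the copies, coherently and with postselection, so that
the output becomes almost exactly right. Then we show that an admissible class
can do without the postselection. The next two sections supply the tools for
these two parts. The proof uses compactness and does not give the value of $c$.

\section{Restoring a tensor power from a small overlap}

In this section, $\chi$ is a state on a space $\cH$ of dimension $d$, and $\Pi$
is the projector onto its support. The parties play no role yet.

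We need an observable of low degree that measures how atypical a state is for
$\chi^{\otimes m}$. For $m \geq 2d$, let
\beq
\label{eq:G}
G = \frac{1}{3} \left[ \frac{1}{m^2} \sum_{i \neq j} \mathrm{SWAP}_{ij}
- \frac{2}{m} \sum_{i} \chi_{(i)} + \tr \chi^2 + \frac{2d}{m} \right],
\enq
where $\chi_{(i)}$ is the operator $\chi$ acting on copy $i$. Up to normalization
and terms of order $1/m$, this is the estimator of the squared Hilbert--Schmidt
distance to $\chi$ used by B\u{a}descu, O'Donnell and Wright \cite{bow}. It is
symmetric, has degree two, and commutes with $\chi^{\otimes m}$ and
$\Pi^{\otimes m}$.

\begin{lemma}
\label{lem:G}
We have $0 \leq G \leq \eye$ and $\tr \, \chi^{\otimes m} e^{mG} \leq \poly(m)$.
There is an integer $\kappa \geq 1$, depending only on $\chi$, such that every
symmetric $\xi \geq 0$ supported in $\Pi^{\otimes m}$ satisfies
\beq
\label{eq:dom}
\xi \leq \poly(m) \, (\tr \xi) \, e^{\kappa m G} \chi^{\otimes m}.
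\enq
\end{lemma}

The proof is a calculation with Schur--Weyl duality and is given in the Appendix.
For $g > 0$, define the \emph{filter} of $\chi$ by
\beq
\label{eq:P}
P_g = f(G) \, \Pi^{\otimes m}, \qquad
f(x) = \sum_{0 \leq j \leq gm} \binom{2\kappa m}{j} x^j (1-x)^{2\kappa m - j}.
\enq
It is symmetric, lies between $0$ and $\eye$, and commutes with $G$ and
$\chi^{\otimes m}$.

\begin{lemma}
\label{lem:P}
The filter satisfies
\begin{align}
\label{eq:Pdecay}
P_g^2 & \leq 4^{gm} e^{-2 \kappa m G}, \\
\label{eq:Ptyp}
\tr \, \chi^{\otimes m} (\eye - P_g) & \leq \poly(m) \, e^{-gm/(4\kappa)}.
\end{align}
If $g \leq a \leq 1/10$ and $m$ is large, there is an operator $\tilde P$ of
degree at most $C \sqrt{a \ln(1/a)} \, m$ with
$\|\tilde P - P_g\| \leq e^{-am}$.
\end{lemma}
\begin{proof}
The number $f(x)$ is the probability of at most $gm$ successes in $2\kappa m$
independent trials with success probability $x$. With $z = 1 + 1/(2\kappa)$,
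Markov's inequality gives
\begin{align}
f(x) & \leq 2^{gm} (1 - x/2)^{2\kappa m} \leq 2^{gm} e^{-\kappa m x}, \\
1 - f(x) & \leq z^{-gm} \left[ 1 + (z-1) x \right]^{2 \kappa m}
\leq e^{-gm/(4\kappa)} e^{mx}.
\end{align}
The first line implies \eqref{eq:Pdecay}. The second, with Lemma~\ref{lem:G},
implies \eqref{eq:Ptyp}. The operator $\tilde P$ is constructed in the Appendix.
\end{proof}

The next lemma is the main tool. It says that after the filter, a suitable
measurement outcome on a small fraction of the copies leaves the others in the
state $\chi^{\otimes n}$, whatever the symmetric input was.

A classical example shows why. Take a uniformly random string of $n+K$ bits with
exactly half of them equal to one. If the last $K$ bits contain $j$ ones, give
the string the weight $\int_0^1 p^j (1-p)^{K-j} dp = 1/[(K+1)\binom{K}{j}]$. This
cancels the number of ways of completing the first $n$ bits. Those bits therefore
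become uniform on all strings whose number of ones is within $K/2$ of $n/2$.

Tensor powers are also reached from symmetric states by changing few copies in
Lami's blurring argument \cite{lami}, and filters on particle counts with a small
entanglement cost appear in Ref.~\cite{replica}. What we need is two-sided
closeness to $\chi^{\otimes n}$ with an exponentially small error, because we
shall divide by an exponentially small weight.

\begin{lemma}
\label{lem:restore}
For every $0 < \varepsilon \leq 1/20$ there are $g, \gamma \in (0,\varepsilon)$
with the following property. Let $n$ be large, $K = \lceil \varepsilon n \rceil$
and $m = n + K$. There is an operator $0 \leq Z \leq 2^K \eye$ on $K$ copies such
that, for every symmetric state $\omega$ on $m$ copies, the operator
\beq
\omega' = \tr_K \left[ P_g \, \omega \, P_g \, (\eye \otimes Z) \right]
\enq
on the remaining $n$ copies satisfies
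\begin{align}
\label{eq:close}
\| \omega' - (\tr \omega') \chi^{\otimes n} \|_1 & \leq e^{-\gamma n}, \\
\label{eq:mass}
F(\omega, \chi^{\otimes m}) & \leq \poly(n) \sqrt{\tr \omega'} + e^{-\gamma n}.
\end{align}
\end{lemma}
\begin{proof}
Let $Y_1, \ldots, Y_J$ be a basis of the Hermitian operators $Y$ on the support
of $\chi$ with $\tr \chi Y = 0$, scaled so that $\sum_j \|Y_j\| \leq 1$. For
$\theta$ uniform in the cube $[-1,1]^J$, put
\beq
Z_\theta = \Pi + \sum_j \theta_j Y_j, \qquad
Z = \bbE_\theta \, Z_\theta^{\otimes K}.
\enq
Then $0 \leq Z_\theta \leq 2 \Pi$. Write $\xi = P_g \omega P_g$, with $g$ to be
chosen below.

We begin with \eqref{eq:mass}. With probability $m^{-J}$, all $|\theta_j|$ are at
most $1/m$, and then $Z_\theta^{\otimes K} \geq \Pi^{\otimes K}/2$. Hence
$\tr \omega' \geq m^{-J} \tr \xi / 2$. Measuring $\{P_g^2, \eye - P_g^2\}$ gives
\beq
F(\omega, \chi^{\otimes m}) \leq \sqrt{\tr \xi} +
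\sqrt{2 \, \tr \, \chi^{\otimes m} (\eye - P_g)}.
\enq
By \eqref{eq:Ptyp}, this proves \eqref{eq:mass} for any $g > 0$ and all
sufficiently small $\gamma$.

We turn to \eqref{eq:close}, which is trivial if $J = 0$. There are operators
$X_j$ such that every operator $x$ on the support of $\chi$ equals
$(\tr x) \chi + \sum_j \tr(x Y_j) X_j$. Applying this to the first copy, we get
\beq
\label{eq:onecopy}
\omega' - \chi \otimes \tr_1 \omega' =
\sum_j X_j \otimes \tr_1 \left[ \omega' (Y_j \otimes \eye) \right].
\enq
Consider the positive operator
$\xi_\theta = \tr_{K+1} [ \xi \, (\eye \otimes Z_\theta^{\otimes (K+1)}) ]$ on
$n-1$ copies. Since $\xi$ is symmetric, the $K+1$ terms in the derivative of
$\xi_\theta$ are equal, and so
\begin{align}
\tr_1 \left[ \omega' (Y_j \otimes \eye) \right]
& = \frac{1}{K+1} \, \bbE_\theta \frac{\partial \xi_\theta}{\partial \theta_j} \\
\label{eq:boundary}
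& = \frac{1}{2(K+1)} \, \bbE_\theta \left[ \xi_\theta |_{\theta_j = 1} -
\xi_\theta |_{\theta_j = -1} \right].
\end{align}
Now replace the copies of $\omega'$ by $\chi$ one at a time. As $\omega'$ is
symmetric and partial traces contract the trace norm, each replacement changes
the operator by at most the trace norm of \eqref{eq:onecopy}. Therefore
\beq
\label{eq:telescope}
\| \omega' - (\tr \omega') \chi^{\otimes n} \|_1 \leq
C n \max_{\theta} \tr \xi_\theta,
\enq
where the maximum is over the boundary of the cube.

It remains to show that these boundary terms are small. Define the states
$\tau_\theta = \chi^{1/2} Z_\theta \chi^{1/2}$ and
$\tau_{\theta,u} = u \tau_\theta + (1-u) \chi$. For $\theta$ on the boundary and
$u \in [\varepsilon/2, 1]$, we have $\tau_{\theta,u} \neq \chi$. By compactness,
there is $\beta > 0$ such that $F(\chi, \tau_{\theta,u}) \leq e^{-\beta}$ for all
these pairs. Take $u = (K+1)/m$, which lies in that interval, and write
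$E = e^{-\kappa m G}$. Then
\begin{align}
\tr \xi_\theta & \leq \poly(m) \, 4^{gm} \,
\tr \left[ E \chi^{\otimes m} (\eye \otimes Z_\theta^{\otimes (K+1)}) \right] \\
& = \poly(m) \, 4^{gm} \, \tr \left[ E \,
(\chi^{\otimes (n-1)} \otimes \tau_\theta^{\otimes (K+1)}) \right] \\
& \leq \poly(m) \, 4^{gm} \, \tr \left[ E \, \tau_{\theta,u}^{\otimes m} \right] \\
& = \poly(m) \, 4^{gm} \,
F( E \tau_{\theta,u}^{\otimes m} E, \tau_{\theta,u}^{\otimes m} ) \\
& \leq \poly(m) \, 4^{gm} \, e^{-\beta m}.
\end{align}
The first inequality combines \eqref{eq:dom}, applied to
$\Pi^{\otimes m} \omega \Pi^{\otimes m}$, with \eqref{eq:Pdecay}. The first
equality holds because $E$ commutes with $\chi^{\otimes m}$. For the second
inequality, expand $\tau_{\theta,u}^{\otimes m}$: the terms with exactly $K+1$
factors $\tau_\theta$ have total weight at least $1/(m+1)$, and $E$ is symmetric.
The second equality is the identity
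$F(E\tau E,\tau) = \|\sqrt{\tau} E \sqrt{\tau}\|_1$. The last inequality uses
$E \tau_{\theta,u}^{\otimes m} E \leq \poly(m) \chi^{\otimes m}$, which follows
from \eqref{eq:dom}.

Choosing $g < \min\{\varepsilon, \beta/4\}$ and then $\gamma$ small enough, we
obtain \eqref{eq:close} from \eqref{eq:telescope}.
\end{proof}

\section{The cost of a postselected operation}

We account for the entanglement and the postselection in a protocol by a single
number.

\begin{definition}[Cost]
A cp map $\cG$ has {\bf cost} at most $L$ if
\beq
\cG = L_0 \, \cM( \, \cdot \otimes \Phi_{L_0})
\enq
for an integer $L_0 \leq L$ and maps $\cM, \cM' \in \cO$ whose sum is trace
preserving.
\end{definition}

We think of $\cM$ as success and $\cM'$ as failure. The map $\cG$ may increase
the trace, but $\cG^\dagger(\eye) \leq L \eye$. A representation with $L_0$ gives
one with any larger integer. Indeed, success can be declared less often, and a
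GHZ state can be reduced to a smaller one by LOCC (one party measures with the
suitably scaled projectors onto cyclic intervals of $L_0$ labels, and everyone
relabels).

Let $\ket{\Psi}^{A \bar A} = \sum_i \sqrt{\rho_i} \ket{i} \ket{i}$ purify
$\rho^A$, where the sum runs over the nonzero eigenvalues and $\bar A$ is a copy
of the support of $\rho^A$. For a cp map $\cG : A^m \to A'^m$, write
\beq
\omega(\cG) = (\cG \otimes \id^{\bar A^m})(\Psi^{\otimes m}).
\enq
This is an operator on $m$ copies of $A' \bar A$. The next lemma lets us work on
it directly, although nobody holds $\bar A$.

\begin{lemma}
\label{lem:cost}
The cost obeys the following rules.
\begin{enumerate}
\item[(a)] It is submultiplicative under tensor products. Multiplying a map by
$\lambda > 0$ multiplies its cost by at most $\lceil \lambda \rceil$. A convex
combination of maps of cost at most $L$ has cost at most $L$.
\item[(b)] Every trace non-increasing cp map $A^m \to A'^m$ has cost at most
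$e^{Cm}$.
\item[(c)] Let $\cG$ have cost at most $L$, and let $0 \leq Z \leq 2^K \eye$ act
on $K$ copies of $A' \bar A$. Then
$\tr_K [\omega(\cG) (\eye \otimes Z)] = \omega(\cG')$ for a map $\cG'$ of cost at
most $L e^{CK}$. If $\cG$ is a channel and $Z = \eye$, then $\cG'$ is a channel.
\item[(d)] For every $s > 0$ there is $\eta > 0$ such that the following holds
for large $m$. Let $\cG : A^m \to A'^m$ have cost at most $L$, and let $O$ have
degree at most $\eta m$ and norm at most $2$. If $O$ acts on $(A' \bar A)^m$, then
$O \omega(\cG) O^\dagger = \omega(\cG')$ for a map $\cG'$ of cost at most
$L e^{sm}$. If $O$ acts on $A^m$, then $\cG(O \cdot O^\dagger)$ has cost at most
$L e^{sm}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\Phi_L \otimes \Phi_{L'} = \Phi_{LL'}$ and the remarks
above. For (b), the parties teleport the input to the first party, who applies
the map as one outcome of an instrument and teleports the output back. The
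entangled pairs needed are obtained by LOCC from $O(m)$ copies of $\Phi_2$.

For (c), the first party prepares $\Psi^{\otimes K}$, keeps $\bar A^K$ and
distributes $A^K$. These serve as $K$ of the inputs of $\cG$. The corresponding
outputs are teleported to the first party, who measures
$\{2^{-K} Z, \eye - 2^{-K} Z\}$.

For (d), choose an orthogonal basis of unitaries, containing the identity, on
each $A_i$, on each $A'_i$ and on $\bar A$. Expand $O$ in the product basis. Only
terms that act on at most $\eta m$ copies occur, and each coefficient has modulus
at most $2$. For every operator $Y$ on $\bar A$ there is an operator $Y'$ on $A$
with $Y \ket{\Psi} = Y' \ket{\Psi}$. Move the nontrivial factors on $\bar A$ to
$A$ in this way and expand them again. We find that, for every
$V : A^m \to A'^m$,
\beq
\label{eq:lcu}
O \, V \ket{\Psi}^{\otimes m} =
\sum_{u=1}^{q} c_u \, U_u V W_u \ket{\Psi}^{\otimes m}.
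\enq
Here $U_u$ and $W_u$ are unitaries that are products over the parties, they and
the $c_u$ do not depend on $V$, and
\beq
q \leq C^{\eta m} \sum_{j \leq \eta m} \binom{m}{j}, \qquad
|c_u| \leq b := 2 C^{\eta m}.
\enq

The parties take an extra state $\Phi_q$. Controlled on its share of the label
$u$, each applies its factor of $W_u$ before the protocol for $\cG$ and its factor
of $U_u$ after it. The first party then postselects its label register with
$q^{-1/2} \sum_u (c_u/b) \bra{u}$, and the others with $q^{-1/2} \sum_u \bra{u}$.
All other outcomes count as failure. Each Kraus operator $V$ is thereby replaced
by $b^{-1} q^{-(k+1)/2} \sum_u c_u U_u V W_u$. By \eqref{eq:lcu}, we obtain the
required $\cG'$ at cost at most $L \lceil b^2 q^{k+1} \rceil$. This is at most
$L e^{sm}$ for small $\eta$ and large $m$. If $O$ acts on $A^m$, the same
construction applies with $U_u = \eye$.
\end{proof}

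By (a), we may \emph{symmetrize} a map, that is, average its conjugates by the
permutations of the copies, without raising its cost. This makes $\omega(\cG)$
and $\cG^\dagger(\eye)$ symmetric.

So far we have added only LOCC to the given protocols. The following lemma is the
one place where we need separable maps that are not LOCC. It removes a
postselection whose probability does not depend on the input. The averaging over
phases in its proof is a familiar device for GHZ states \cite{dur}.

\begin{lemma}
\label{lem:remove}
Let $\cG = L \, \cM(\, \cdot \otimes \Phi_L)$ be trace preserving, where
$\cM, \cM' \in \cO$ and $\cM + \cM'$ is trace preserving. For every integer
$M \geq 2$ there is an $\cO$-operation $\cN$ such that
\beq
\cN(\, \cdot \otimes \Phi_M) - \frac{M-1}{M + L^2} \, \cG
\enq
is completely positive.
\end{lemma}
\begin{proof}
For each label $c \in \{1, \ldots, M\}$, choose $j(c)$ uniformly in
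$\{1, \ldots, L\}$, and choose $(\zeta_{1,c}, \ldots, \zeta_{k,c})$ uniformly
among the tuples of cube roots of unity with product $1$. All these choices are
independent. Define the separable map
\beq
\cS(x) = \bbE \, S x S^\dagger, \qquad
S = \bigotimes_{i=1}^{k} \left( \sum_{c} \zeta_{i,c} \ket{j(c)} \bra{c} \right).
\enq
Let $v, w$ be strings of $k$ labels. The phase in $S \ket{v}\bra{w} S^\dagger$ has
mean zero unless, for each $c$, the number
$\delta_{v_i,c} - \delta_{w_i,c}$ is independent of $i$. This happens only if
$v = w$, or if $v$ and $w$ are two different constant strings, and the phase is
then $1$. In the first case $\cS(\ket{v}\bra{v})$ is a diagonal state. In the
second, $\cS(\ket{v}\bra{w}) = \Phi_L / L$. Hence
\beq
\label{eq:S}
\cS(x) = \frac{\tr (Tx)}{L} \, \Phi_L + \cD(x), \qquad
T = \sum_{c \neq c'} (\ket{c}\bra{c'})^{\otimes k},
\enq
where $\cD$ is a separable channel that measures in the product basis and
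prepares a diagonal state.

We claim that $M \eye - T$ is a sum of positive product operators. Fix
$c < c'$ and average the outer product of
$(\ket{c} - \zeta_1 \ket{c'}) \otimes \bigotimes_{i \geq 2}
(\ket{c} + \zeta_i \ket{c'})$ with itself over cube roots of unity with product
$1$. The result is
\beq
(\ket{c}\bra{c} + \ket{c'}\bra{c'})^{\otimes k}
- (\ket{c}\bra{c'})^{\otimes k} - (\ket{c'}\bra{c})^{\otimes k}.
\enq
The sum over all pairs is $-T$ plus a diagonal operator with entries at most
$M - 1$. Adding a nonnegative diagonal operator proves the claim.

Let $\cT$ discard the input of $\cG$ and prepare the maximally mixed output.
Define $\cN$ on an input $y$ and an auxiliary operator $x$ by
\beq
(M + L^2) \, \cN(y \otimes x) = L^2 \cM[y \otimes \cS(x)]
+ L^2 \cM'[y \otimes \cD(x)] + \tr[(M \eye - T) x] \, \cT(y).
\enq
Each of the three terms defines a map in $\cO$. By \eqref{eq:S}, their sum is
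\beq
\tr(Tx) \, \cG(y) + L^2 (\cM + \cM')[y \otimes \cD(x)]
+ \tr[(M \eye - T) x] \, \cT(y).
\enq
Since $\cG$ is trace preserving, this has trace $(M + L^2) \, \tr y \, \tr x$.
Thus $\cN$ is an $\cO$-operation. The lemma follows from
$\tr (T \Phi_M) = M - 1$.
\end{proof}

\section{Strong converse for state conversion}

\subsection{Proof of the dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two alternatives clearly exclude each other. We assume that (II) fails and
prove (I). Since $\Psi$ purifies $\rho^A$, there is a channel
$\cE : \bar A \to R$ with $\cE(\Psi) = \rho^{AR}$. Thus a map $\cG$ turns
$\rho^{\otimes n}$ into $\cE^{\otimes n}[\omega(\cG)]$.

\medskip
\noindent
{\bf Step 1.} \emph{There is a state $\chi^{A' \bar A}$ with
$\chi^{\bar A} = \Psi^{\bar A}$ and $\cE(\chi) = \sigma$ such that, for every
$\delta > 0$ and all large $m$, some channel $\cG$ of cost at most $e^{\delta m}$
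has $\omega(\cG)$ symmetric and
$F[\omega(\cG), \chi^{\otimes m}] \geq e^{-\delta m}$.}

As (II) fails, for every $s > 0$ there is $n$ with $F_n(s) > e^{-sn}$. Taking
tensor powers, we may choose $n$ as large as we like. So along a sequence
$n \to \infty$ there are channels $\cG_n$ of cost $e^{o(n)}$ whose states
$\omega_n = \omega(\cG_n)$ satisfy
$F[\cE^{\otimes n}(\omega_n), \sigma^{\otimes n}] \geq e^{-o(n)}$. By concavity,
we may symmetrize them.

We use the fidelity form of the de Finetti reduction \cite{ckr,lw}. The state
$\omega_n$ has a purification $\ket{w}$ in the symmetric subspace of $n$ copies
of a fixed space. If $d_n \leq \poly(n)$ is the dimension of that subspace, then
\beq
\ket{w} = d_n \int \ket{v}^{\otimes n} \langle v^{\otimes n} | w \rangle \, dv,
\enq
with $dv$ the uniform probability measure on unit vectors. Given a vector, take
its marginal on $(A' \bar A)^n$, apply $\cE^{\otimes n}$, and compute the fidelity
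with $\sigma^{\otimes n}$. By Uhlmann's theorem, the result is a seminorm of the
vector. The triangle inequality therefore gives a state $\chi_n$, the marginal of
some $\ket{v}$, with
\beq
e^{-o(n)} \leq F(\omega_n, \chi_n^{\otimes n}) \, F[\cE(\chi_n), \sigma]^n.
\enq
Moreover,
$F(\omega_n, \chi_n^{\otimes n}) \leq F(\Psi^{\bar A}, \chi_n^{\bar A})^n$. Pass
to a subsequence on which $\chi_n \to \chi$. Then $\cE(\chi) = \sigma$ and
$\chi^{\bar A} = \Psi^{\bar A}$.

We next replace $\chi_n$ by $\chi$. Let $\Pi$ be the support projector of $\chi$.
Then $\nu_n = \tr (\eye - \Pi) \chi_n \to 0$ and
$\Pi \chi_n \Pi \leq [1 + o(1)] \chi$. Let $\varphi_j$ be the fidelity of
$\chi^{\otimes (n-j)}$ with the marginal of $\omega_n$ on $n - j$ copies. It is
nondecreasing in $j$. Measure $\{\Pi, \eye - \Pi\}$ on every copy, record the
outcomes, and discard the copies with the second outcome. By monotonicity, for any
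fixed $\alpha \in (0,1/2)$,
\begin{align}
F(\omega_n, \chi_n^{\otimes n}) & \leq e^{o(n)} \sum_{j=0}^{n} \binom{n}{j}
\nu_n^{j/2} \varphi_j \\
& \leq e^{o(n)} \left[ (1 + \sqrt{\nu_n})^n \varphi_{\lfloor \alpha n \rfloor}
+ 2^n \nu_n^{\alpha n/2} \right].
\end{align}
The last term is eventually smaller than any exponential, so
$\varphi_{\lfloor \alpha n \rfloor} \geq e^{-o(n)}$. By
Lemma~\ref{lem:cost}(c), this marginal of $\omega_n$ comes from a channel of cost
at most $e^{C \alpha n + o(n)}$.

Taking $\alpha$ small and then $n$ large, we get a channel on some number $m_0$ of
copies with cost at most $e^{\delta m_0}$ and fidelity at least
$e^{-\delta m_0/2}$ with $\chi^{\otimes m_0}$. For large $m$, use it
$\lfloor m/m_0 \rfloor$ times and output the maximally mixed state on the
remaining copies. These copies lower the fidelity by at most a constant factor.
Symmetrizing completes the step.

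\medskip
From now on, call a sequence of cp maps $\cG : A^n \to A'^n$ \emph{accurate} if
$\|\omega(\cG) - \chi^{\otimes n}\|_1$ is exponentially small in $n$. All claims
about such sequences refer to all large $n$.

\medskip
\noindent
{\bf Step 2.} \emph{For every $s > 0$ there are accurate cp maps of cost at most
$e^{sn}$.}

Apply Lemma~\ref{lem:restore} to $\chi$ with a small $\varepsilon$, and let
$g, \gamma, K, m, Z$ be as there. Let $\tilde P$ be the approximation of $P_g$ in
Lemma~\ref{lem:P} with $a = 2\varepsilon$. By Lemma~\ref{lem:cost}(c) and (d), we
can fix $\varepsilon$ so small that conjugation by $\tilde P$ and contraction with
$Z$ together raise the cost by a factor of at most $e^{sn/2}$.

Now put $\delta = \min\{\gamma, s\}/16$ and take the channel of Step 1, with state
$\omega$. Since $m \leq 2n$, inequality \eqref{eq:mass} gives
$\tr \omega' \geq e^{-5\delta n}$. Let $\tilde \omega'$ be defined like $\omega'$,
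with $\tilde P \omega \tilde P^\dagger$ in place of $P_g \omega P_g$. Then
\beq
\| \tilde \omega' - \omega' \|_1 \leq 3 \cdot 2^K e^{-2 \varepsilon m}
\leq 6 e^{-\gamma n},
\enq
and by \eqref{eq:close},
\beq
\left\| \frac{\tilde \omega'}{\tr \omega'} - \chi^{\otimes n} \right\|_1
\leq 7 e^{(5 \delta - \gamma) n}.
\enq
The operator $\tilde \omega' / \tr \omega'$ comes from a cp map of cost at most
$e^{2 \delta n} e^{sn/2} \lceil e^{5 \delta n} \rceil \leq e^{sn}$.

\medskip
\noindent
{\bf Step 3.} \emph{For every $s > 0$ there are accurate trace non-increasing maps
of cost at most $e^{sn}$.}

In this step, $\Pi$, $G$, $\kappa$ and $P_g$ refer to the input state $\rho^A$ on
$n$ copies, and $\varrho = (\rho^A)^{\otimes n}$. By Lemmas~\ref{lem:P} and
\ref{lem:cost}(d), we can choose $a \leq \min\{s, 1/10\}$ so small that
precomposition with the corresponding $\tilde P$ raises the cost by a factor of at
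most $e^{sn/2}$. Take symmetrized maps $\cG$ from Step 2 with cost at most
$e^{an/2}$ and error at most $e^{-\gamma n}$, for some $\gamma > 0$. Put
$g = \min\{a, \gamma/4\}$.

The operator $X = \cG^\dagger(\eye)$ is symmetric and has norm at most
$e^{an/2}$. The marginal of $\omega(\cG)$ on $\bar A^n$ is the transpose of
$\sqrt{\varrho} X \sqrt{\varrho}$. Since $\chi^{\bar A} = \Psi^{\bar A}$, the
operator
\beq
D = \sqrt{\varrho} \, (X - \eye) \sqrt{\varrho}
\enq
has trace norm at most $e^{-\gamma n}$. Apply \eqref{eq:dom} to $|D|$ and use that
$G$ commutes with $\varrho$. This gives
\beq
\Pi^{\otimes n} (X - \eye) \Pi^{\otimes n} \leq
\poly(n) \, e^{-\gamma n} e^{\kappa n G}.
\enq
Conjugating by $P_g$, using \eqref{eq:Pdecay}, and then passing to $\tilde P$, we
obtain
\beq
\tilde P^\dagger X \tilde P \leq (1 + \Delta_n) \eye, \qquad
\Delta_n = \poly(n) \, 4^{gn} e^{-\gamma n} + 3 e^{-an/2}.
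\enq
The number $\Delta_n$ is exponentially small. The map
$\cG(\tilde P \cdot \tilde P^\dagger)/(1 + \Delta_n)$ is trace non-increasing and
has cost at most $e^{sn}$.

To see that it is accurate, let $V$ be a Stinespring operator of $\cG$, so that
$V^\dagger V = X$. Then $\|V (\tilde P - P_g)\| \leq e^{-3an/4}$. As $P_g$
commutes with $\varrho$,
\beq
\left\| V (\eye - P_g) \ket{\Psi}^{\otimes n} \right\|^2
= \tr \left[ (\eye - P_g)^2 (\varrho + D) \right]
\leq \tr \, \varrho (\eye - P_g) + e^{-\gamma n},
\enq
which is exponentially small by \eqref{eq:Ptyp}. So the vector
$V \tilde P \ket{\Psi}^{\otimes n}$ is exponentially close to
$V \ket{\Psi}^{\otimes n}$, which purifies $\omega(\cG)$.

\medskip
\noindent
{\bf Step 4.} \emph{For every $s > 0$ there are accurate channels of cost at most
$e^{sn}$.}

The complement of a cheap map need not be cheap. We therefore work in blocks and
stop at the first failure, so that only one complement is ever paid for. Split the
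$n$ copies into a fixed number $N$ of blocks whose lengths differ by at most one.
On block $j$, take a map $\cG_j$ from Step 3 with exponent $s/2$. Let $\cT_j$ be
the channel that outputs the maximally mixed state $\pi_j$, and let
\beq
\cG_j^c(x) = \tr \left[ \left( \eye - \cG_j^\dagger(\eye) \right) x \right] \pi_j.
\enq
Then
\beq
\label{eq:stop}
\cG = \cG_1 \otimes \cdots \otimes \cG_N + \sum_{j=1}^{N}
\cG_1 \otimes \cdots \otimes \cG_{j-1} \otimes \cG_j^c \otimes
\cT_{j+1} \otimes \cdots \otimes \cT_N
\enq
is trace preserving, because the sum for $\cG^\dagger(\eye)$ telescopes. By
Lemma~\ref{lem:cost}(a) and (b), its cost is at most
$(N+1) e^{sn/2} e^{C \lceil n/N \rceil}$. This is at most $e^{sn}$ if $N > 2C/s$
and $n$ is large. The first term of \eqref{eq:stop} is accurate. The other terms
contribute a positive operator to the state $\omega(\cG)$, and its trace must be
exponentially small. Hence $\cG$ is accurate.

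\medskip
\noindent
{\bf Step 5.} Take the channel of Step 4 with cost $L \leq e^{sn/4}$, and apply
Lemma~\ref{lem:remove} with $M = \lfloor e^{sn} \rfloor$. The weight
$(M-1)/(M + L^2)$ is exponentially close to $1$, so the channel
$\cN(\, \cdot \otimes \Phi_M)$ is accurate. Applying $\cE^{\otimes n}$ shows that
the $\cO$-operation $\cN$ turns $\rho^{\otimes n} \otimes \Phi_M$ into a state
exponentially close to $\sigma^{\otimes n}$. This is (I).
\end{proof}

\subsection{Strong converse for the conversion rate}

\begin{definition}[Conversion rate]
Let $\rho^A$ and $\sigma^{A'}$ be states of the $k$ parties. A rate $r \geq 0$ is
{\bf achievable} if there are $\cO$-operations that turn
$\rho^{\otimes n} \otimes \Phi_{L_n}$, with $\ln L_n = o(n)$, into states whose
fidelity with $\sigma^{\otimes \lfloor rn \rfloor}$ tends to $1$. The supremum of
the achievable rates is the {\bf conversion rate} $r_{\cO}(\rho \to \sigma)$.
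\end{definition}

\begin{theorem}[Strong converse for the conversion rate]
\label{thm:rate}
For every $r > r_{\cO}(\rho \to \sigma)$ there is $c > 0$ such that
\beq
F\left[ \cM(\rho^{\otimes n} \otimes \Phi_L), \sigma^{\otimes m} \right]
\leq e^{-cn}
\enq
for all large $n$, all $m \geq rn$, all $L \leq e^{cn}$ and all $\cO$-operations
$\cM$. If $\Phi_2$ can be distilled from $\rho$ at a positive rate by unassisted
$\cO$-operations, then $r_{\cO}(\rho \to \sigma)$ is also the optimal rate with no
auxiliary entanglement.
\end{theorem}
\begin{proof}
Choose positive integers $a, b$ with $r_{\cO}(\rho \to \sigma) < a/b < r$, and
apply Theorem~\ref{thm:main} to $\rho^{\otimes b}$ and $\sigma^{\otimes a}$. If
(I) held, letting $s$ tend to zero slowly would make every rate below $a/b$
achievable. So (II) holds, with some constants $s, c' > 0$.

Put $l = \lceil n/b \rceil$. For large $n$ we have $la \leq m$. By discarding
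inputs and outputs, $\cM$ gives a protocol from $\rho^{\otimes lb}$ to
$\sigma^{\otimes la}$ with at least the same fidelity. The bound follows with
$c = \min\{s, c'\}/b$.

Under the last hypothesis, the state $\Phi_{L_n}$ can be distilled with vanishing
error from an arbitrarily small fraction of the copies of $\rho$.
\end{proof}

A pure state that is entangled across every bipartition of the parties yields
entangled pairs between any two of them, and hence $\Phi_2$, at a positive rate by
LOCC \cite{how}. So every conversion of such a state by unassisted separable
operations obeys an exponential strong converse, whatever the target.

\subsection{Consequences for LOCC}

LOCC operations are separable, so their fidelity also decays exponentially beyond
the separable rate. Consequently, any weak converse that is valid for separable
operations with sublinear assistance is an exponential strong converse bound for
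LOCC. No R\'enyi version of the monotone behind it has to be found.

Steps 1 to 4 add only LOCC to the protocols they start from. Thus, if the analogue
of (II) fails for LOCC, then for every $s > 0$ and large $n$ there is an LOCC
protocol that uses $\Phi_L$ with $L \leq e^{sn}$, announces success with
probability $1/L$ on every input, and has exponentially small error when it does.
We do not know how to remove this postselection within LOCC.

\section{Strong converse for entanglement distillation}

We now take two parties and allow no auxiliary entanglement. For pure states, the
following task is the entanglement concentration treated in Ref.~\cite{sharma}.

\begin{definition}[Entanglement distillation \cite{bdsw,rains1}]
The {\bf distillable entanglement} $D_{\cO}(\rho)$ of a bipartite state $\rho$ is
the supremum of the rates $r$ for which $\cO$-operations turn $\rho^{\otimes n}$
into states whose fidelity with $\Phi_2^{\otimes \lfloor rn \rfloor}$ tends to $1$.
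\end{definition}

\begin{theorem}[Strong converse for entanglement distillation]
\label{thm:distill}
Let $\cO$ be the separable maps, the PPT maps, or any other admissible class. For
every bipartite state $\rho$ and every $r > D_{\cO}(\rho)$, there is $c > 0$ such
that
\beq
F\left[ \cM(\rho^{\otimes n}), \Phi_2^{\otimes m} \right] \leq e^{-cn}
\enq
for all large $n$, all $m \geq rn$ and all $\cO$-operations $\cM$.
\end{theorem}
\begin{proof}
If $D_{\cO}(\rho) > 0$, this is Theorem~\ref{thm:rate} with $\sigma = \Phi_2$.
Suppose that $D_{\cO}(\rho) = 0$. A state $\tau$ of two $d$-level systems with
$\bra{\Phi_d} \tau \ket{\Phi_d} > 1/d$ can be distilled at a positive rate by LOCC
\cite{reduction,bdsw}. So no output of an $\cO$-operation on $\rho^{\otimes n}$
has this property, and the fidelity is at most $2^{-m/2}$.
\end{proof}

\section{Strong converse for mixed-state merging and state exchange}

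Finally we return to two-party tasks with a reference, and count the entanglement
that they consume.

\begin{definition}[Entanglement cost of a conversion]
Let $k = 2$, and let $\rho^{AR}$ and $\sigma^{A'R}$ be as in
Definition~\ref{def:conv}. For $r \geq 0$, let $F_n^{\,r}$ be the best fidelity of
a conversion protocol whose auxiliary state is
$\Phi_2^{\otimes \lfloor rn \rfloor}$. No entanglement is returned at the end. The
{\bf entanglement cost} $E_{\cO}(\rho \to \sigma)$ is the infimum of the $r$ for
which $F_n^{\,r} \to 1$, and is infinite if there is none.
\end{definition}

If $\sigma$ is $\rho$ with the first share moved to the second party, this is
state merging. Unlike Refs.~\cite{how,sharma}, we do not require $\rho^{AR}$ to be
pure; the mixed case was introduced in Ref.~\cite{sla}. If $\sigma$ is $\rho$ with
the two shares swapped, it is the state exchange of Oppenheim and Winter
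\cite{ow}. The simulation of a bipartite channel on a given source is another
example.

\begin{theorem}[Strong converse for the entanglement cost]
\label{thm:cost}
For every admissible class and every two-party conversion, $F_n^{\,r}$ decays
exponentially in $n$ if $0 \leq r < E_{\cO}(\rho \to \sigma)$, and
$1 - F_n^{\,r}$ decays exponentially if $r > E_{\cO}(\rho \to \sigma)$.
\end{theorem}
\begin{proof}
A protocol for $n$ copies gives one for $n - j$ copies, with at least the same
fidelity and $O(j)$ more entangled pairs: the first party prepares the missing
copies, including their references, and teleports the other party's shares. It is
therefore enough, at the price of an arbitrarily small change in the rate, to
consider multiples $n$ of a fixed integer.

Choose $a/b$ strictly between $r$ and $E_{\cO}(\rho \to \sigma)$. Apply
Theorem~\ref{thm:main} to $\rho^{\otimes b} \otimes \Phi_2^{\otimes a}$ and
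$\sigma^{\otimes b}$. For two parties, the auxiliary state in that theorem can be
made from entangled pairs. Hence (I) implies $E_{\cO}(\rho \to \sigma) \leq a/b$,
while (II) implies $E_{\cO}(\rho \to \sigma) \geq a/b$. If $r$ is below the cost,
(II) must hold, and it gives the first claim. If $r$ is above the cost, (I) must
hold, and it gives the second claim when $s$ is small enough.
\end{proof}

When $\rho$ and $R$ are trivial, separable operations and LOCC prepare the same
states from $\Phi_L$, namely those of Schmidt number at most $L$. In that case
Theorem~\ref{thm:cost} gives another proof of the strong converse for
entanglement dilution of Refs.~\cite{cost1,cost2,cost3}.

\section{Conclusions}

For separable and PPT operations with a vanishing rate of auxiliary entanglement,
every finite-dimensional state conversion has a sharp threshold with exponential
decay beyond it. The assistance is not needed for distillable sources, for
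bipartite distillation, or for two-party entanglement costs. The proof does not
use the value of the threshold.

Three questions remain open. The first is whether the strong converse holds at the
LOCC rate, for which our argument lacks only a replacement for
Lemma~\ref{lem:remove}. The second is whether the auxiliary entanglement can be
dropped for arbitrary targets when the source is not distillable. The third is to
find explicit exponents.

\appendix

\section{Proofs of the auxiliary estimates}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
Let $p_1 \geq \cdots \geq p_d$ be the eigenvalues of $\chi$. We use the following
standard facts about Schur--Weyl duality (see, for example,
Refs.~\cite{harrow,bow}). The space $\cH^{\otimes m}$ is a direct sum
$\bigoplus_\lambda \mathcal{U}_\lambda \otimes \mathcal{V}_\lambda$ over
partitions $\lambda$ of $m$ with at most $d$ parts, and permutations act
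irreducibly on $\mathcal{V}_\lambda$. With $x = \lambda/m$ and $H$ the Shannon
entropy in nats,
\beq
\label{eq:dims}
\sum_\lambda \dim \mathcal{U}_\lambda \leq \poly(m), \qquad
\frac{e^{m H(x)}}{\poly(m)} \leq \dim \mathcal{V}_\lambda \leq e^{m H(x)}.
\enq
On the block $\lambda$, the operator $\sum_{i \neq j} \mathrm{SWAP}_{ij}$ equals
$\sum_a \lambda_a (\lambda_a - 2a + 1)$. The space $\mathcal{U}_\lambda$ has a
basis of weight vectors for an eigenbasis of $\chi$. If $my$ is one of its
weights, then $x$ majorizes $y$, so that
\beq
D_b = \sum_{a \leq b} (x_a - y_a) \geq 0 \quad \text{for all } b.
\enq

On the subspace with labels $(x,y)$, definition \eqref{eq:G} gives
\beq
\label{eq:Geig}
3G = \Delta + \frac{1}{m} \Big[ 2d - \sum_a (2a-1) x_a \Big], \qquad
\Delta = |x - p|^2 + 2 \langle p, x - y \rangle,
\enq
where $|\cdot|$ is the Euclidean norm. Summation by parts shows that
$\langle p, x - y \rangle = \sum_{b<d} (p_b - p_{b+1}) D_b \geq 0$. Also
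$\Delta \leq |x|^2 + |p|^2 \leq 2$. Hence
$0 \leq \Delta \leq 3G \leq \Delta + 2d/m \leq 3$.

Now restrict to the range of $\Pi^{\otimes m}$, so that all indices run up to the
rank of $\chi$. Let $p_{\min}$ be the smallest nonzero eigenvalue, and put
\beq
\Xi = -H(x) - \langle \ln p, y \rangle
= \sum_a x_a \ln \frac{x_a}{p_a} + \langle \ln p, x - y \rangle.
\enq
The relative entropy on the right lies between $|x-p|^2/2$ and
$|x-p|^2/p_{\min}$. Moreover,
\beq
p_b - p_{b+1} \leq \ln p_b - \ln p_{b+1} \leq \frac{p_b - p_{b+1}}{p_{\min}}.
\enq
Summing by parts again, we get $\Delta/2 \leq \Xi \leq \Delta/p_{\min}$.

The eigenvalue of $\chi^{\otimes m}$ on the subspace $(x,y)$ is
$e^{-m H(x) - m \Xi}$. Since $mG \leq m \Xi + d$, the bounds \eqref{eq:dims} give
$\tr \, \chi^{\otimes m} e^{mG} \leq \poly(m)$.

A symmetric $\xi \geq 0$ has the form
$\bigoplus_\lambda \xi_\lambda \otimes \eye$. On the block $\lambda$ it is
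therefore at most the scalar $\tr \xi / \dim \mathcal{V}_\lambda$. On each
subspace $(x,y)$,
\beq
\frac{1}{\dim \mathcal{V}_\lambda} \leq \poly(m) \, e^{m \Xi} \chi^{\otimes m}
\leq \poly(m) \, e^{3mG/p_{\min}} \chi^{\otimes m}.
\enq
This proves \eqref{eq:dom} with $\kappa = \lceil 3/p_{\min} \rceil$.
\end{proof}

The low-degree approximation of the filter rests on the following fact.

\begin{lemma}[Newman and Rivlin \cite{nr}; see also Ref.~\cite{sv}]
\label{lem:nr}
For positive integers $N$ and $\ell$, there is a polynomial of degree at most
$\ell$ that differs from $x^N$ by at most $2 e^{-\ell^2/(2N)}$ on $[-1,1]$.
\end{lemma}

\begin{proof}[Construction of $\tilde P$ in Lemma~\ref{lem:P}]
With $N = 2\kappa m$ and $t = \lfloor gm \rfloor$, write
\beq
\label{eq:fsplit}
f(x) = (1-x)^{N-t} \cdot \sum_{j=0}^{t} \binom{N}{j} x^j (1-x)^{t-j}.
\enq
The second factor has degree at most $am$, and modulus at most
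$(2 e \kappa / a)^{am}$ on $[0,1]$.

For $\Pi^{\otimes m}$ we use the usual device for approximating the AND function
with small error (compare Ref.~\cite{bcwz}). The operator
$Q = \sum_i (\eye - \Pi)_{(i)}$ has degree one and spectrum in
$\{0, \ldots, m\}$, and $\Pi^{\otimes m}$ projects onto its kernel. With
$t' = \lceil 2am \rceil$, let
\beq
\label{eq:hsplit}
h(q) = \left( 1 - \frac{q}{m} \right)^{2m} \cdot
\prod_{j=1}^{t'} \left( 1 - \frac{q}{j} \right).
\enq
Then $h(0) = 1$ and $h(1) = \cdots = h(t') = 0$. For integers $t' < q \leq m$, the
second factor has modulus $\binom{q-1}{t'} \leq 2^q$, so
$|h(q)| \leq e^{-2q} 2^q \leq e^{-2am}$. Thus
$\|h(Q) - \Pi^{\otimes m}\| \leq e^{-2am}$. For large $m$, the second factor is
also at most $\binom{m}{t'} \leq (e/a)^{3am}$ in modulus on the spectrum of $Q$.

Both second factors are therefore bounded by $e^{C a \ln(1/a) m}$. Replace the
first factors in \eqref{eq:fsplit} and \eqref{eq:hsplit} by the polynomials of
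Lemma~\ref{lem:nr}, with $\ell = \lceil C' \sqrt{a \ln(1/a)} \, m \rceil$ and $C'$
a large enough constant. The resulting operators $\tilde f(G)$ and $\tilde h(Q)$
differ from $f(G)$ and $h(Q)$ by at most $e^{-2am}$ in norm. Their product
$\tilde P$ has degree at most $2(\ell + t) + \ell + t'$, and for large $m$,
\beq
\|\tilde P - P_g\| \leq 4 e^{-2am} \leq e^{-am}.
\enq
This completes the proof of Lemma~\ref{lem:P}.
\end{proof}

\end{document}
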